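# Distribution oblivious, risk-aware shortlists for multi-armed bandits: matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kagrecha, Nair and Jagannathan showed that the arm with the best linear combination of mean and Conditional Value at Risk (CVaR) can be identified without any knowledge of the arm distributions. Their error bound is subexponential in the budget $T$, and it applies only beyond an unknown threshold. We ask how far this can be improved if the algorithm may return a *shortlist* of $L$ of the $K$ arms, or if it receives one of $L$ *messages* from an oracle that knows the instance.

We show that no $L<K$ restores exponential decay: an oblivious algorithm cannot even reject one arm with exponentially small error. We then determine, up to constant factors, the budget needed to achieve any prescribed dependence of the error probability on the hardness $H$ of the instance. In particular, for fixed $L<K$, the best guarantee $O(\exp(-\Lambda/H))$ valid on all instances has
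$$\Lambda=\Theta\big((T\log T)^{L/(L+1)}\big)$$
in both models. For a slowly growing number of arms, we also find to first order the shortlist size needed to match non-oblivious guarantees.

## 1 Introduction

In fixed budget best arm identification, a learner samples $K$ unknown distributions a total of $T$ times and then names the best one. With heavy tails, the difficulty of an instance is measured by a hardness $H$, which depends on a moment bound and on the smallest suboptimality gap. A learner who knows $H$ can achieve an error exponent of order $T/(KH)$.

Kagrecha, Nair and Jagannathan [1] studied *distribution oblivious* algorithms, which know nothing about the arms. For a mean-CVaR objective, they proved error bounds $O(\exp(-\gamma T^{1-q}))$ for $T$ above an instance-dependent threshold. They also asked for lower bounds that reflect what the algorithm knows. In later work [2], they showed that with two arms, a consistent algorithm cannot have exponentially decaying error when the best arm has a regularly varying tail.

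That obstruction involves two instances that disagree about the best arm, and it disappears if two arms may be returned. One can list the output of a consistent algorithm together with the output of an algorithm tuned to a moment bound. This suggests that obliviousness might be costly only at the last step. The successive rejects algorithms in [1] pass through shortlists of every size. Are their early rejections as safe as in the non-oblivious setting? And would a few bits of prior information make all of them safe?

We answer both questions, with the following results.

* Even a list of $K-1$ arms cannot have exponentially decaying error on every instance (Theorem 3).
* For any prescribed error guarantee, subject to two mild normalizations, the optimal budget is given by an explicit maximum over chains of hardness levels (Theorems 1 and 2). For $L\le K/2$, our bounds differ by a factor that depends only on the moment order. The lower bound covers all adaptive algorithms, while the upper bound uses two rounds of sampling.
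* For fixed $K$, an arbitrary message with $L<K$ possible values is worth the same, up to constants, as a list of $L$ arms (Theorem 4).

Section 2 gives the concentration bounds we need. Section 3 presents the algorithm and the main theorems, Section 4 evaluates them on examples, and Section 5 concludes. All proofs are in the appendices.

**Related Literature**

Exponential error bounds under known moment bounds appear in [1, 3, 4]. The closest lower bound to ours is [2, Theorem 2], described above. It builds on Glynn and Juneja [5], and hiding a rare large outcome in a distribution goes back to Bahadur and Savage [6]. Our Theorem 3 iterates a perturbation of the kind used in [2]. In estimation, Devroye et al. [7, Theorem 3.2] showed that without knowledge of the variance, no estimator is sub-Gaussian at all confidence levels at once. Their conflict between two confidence levels is the analogue of a single link in our chains. For regret minimization, the price of unknown ranges or moments is studied in [8, 9, 10]. None of these results concerns lists or side information.

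Returning a subset that contains the best population is a classical formulation, due to Gupta [11]. Lists are also used in robust statistics to cope with a majority of outliers [12]. In [13], a shortlist is an untrusted *input* to best arm identification, which is a different problem. Our comparisons between arms are median-of-means matches [14, 15]. To our knowledge, the chain formula, the challenge procedure that attains it, and the lower bounds for $L\ge2$ are new.

**Preliminaries**

As in [1], we minimize losses. Fix $\alpha\in(0,1)$ and weights $\xi_1,\xi_2\ge0$, not both zero. Put $\beta=1-\alpha$ and $w=\xi_1+\xi_2/\beta$. Using the variational form of the CVaR [16], the objective is
$$J(X)=\xi_1\mathbb E X+\xi_2c_\alpha(X),\qquad c_\alpha(X)=\min_{t\in\mathbb R}\Big\{t+\tfrac1\beta\mathbb E[X-t]^+\Big\}.$$
This formula gives $|J(X)-J(X')|\le w\,\mathbb E|X-X'|$ and $c_\alpha(X)\ge\mathbb EX$. It also gives
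$$J(X)=w\,\mathbb EX\quad\text{if }X\ge0\text{ and }\mathbb P(X>0)\le\beta,\tag{1}$$
since the minimum is then attained at $t=0$.

An *instance* $\nu$ consists of $K\ge2$ losses $X(1),\dots,X(K)$, with a finite moment of some order greater than one, such that $J(X(i))$ has a unique minimizer $i^*$. Let $\Delta$ be the smallest suboptimality gap. For $p\in(1,2]$, let $B_p=\max_i\mathbb E|X(i)|^p$, and define the *hardness*
$$H_p(\nu)=\big(2^{10}w^pB_p/\Delta^p\big)^{1/(p-1)}.$$
Since $\Delta\le2wB_p^{1/p}$, we have $H_p(\nu)\ge1$.

Logarithms are natural. We write
$$\varphi(x)=\frac{x}{\log(ex)}\quad(x\ge1),\qquad \kappa=2^{19/(p-1)}.$$
The function $\varphi$ is increasing, and satisfies $1\le\varphi(x)\le x$ and $\varphi(xy)\ge\varphi(x)\varphi(y)$.

## 2 Mean-CVaR Concentration

Let $\hat J_b$ be the objective of the empirical distribution of $b$ i.i.d. samples of $X$. The following bound uses standard tools. A CVaR bound with the same power of $b$ appears in [2].

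**Lemma 1.** For $p\in(1,2]$, we have $\ \mathbb E|\hat J_b-J(X)|^p\le2^{p+1}w^p\,b^{1-p}\,\mathbb E|X|^p$.

To compare two arms using $N$ samples of each, we cut both samples into $\lfloor N/b\rfloor$ consecutive blocks of size $b$. An arm *wins* a block if its empirical objective on that block is strictly smaller than that of the other arm.

**Lemma 2.** Suppose that $H_p(\nu)\le h\le b\le N$, and compare $i^*$ with any other arm. Then $i^*$ fails to win a given block with probability at most $\frac1{16}(h/b)^{p-1}$. The probability that it wins at most half of the blocks is at most
$$\exp\Big(-(p-1)\frac{N}{4h\,\varphi(b/h)}\Big).$$

Both lemmas are proved in Appendix A. Blocks of size $b$ are reliable for every instance of hardness at most $b$. On an easier instance, of hardness $h$, they lose a factor $\varphi(b/h)$ in the exponent.

## 3 Risk-aware, distribution oblivious shortlists for MAB

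Let $1\le L<K$. An *$L$-list algorithm* with budget $T$ makes at most $T$ pulls, adaptively and possibly at random, and returns a set $S$ of at most $L$ arms. Its probability of error is $p_e(\nu)=\mathbb P_\nu(i^*\notin S)$. The setting of [1] is $L=1$.

A *target* is a function $\eta:\mathcal H\to[1,\infty)$, where $\mathcal H\subset\{1,2,4,\dots\}$ is a finite nonempty set of *levels*. An algorithm *meets* the target, at moment order $p$, if
$$p_e(\nu)\le e^{-\eta(h)}\qquad\text{for all }h\in\mathcal H\text{ and all }\nu\text{ with }H_p(\nu)\le h.$$
Like the truncation exponents in [1], the target is a design choice and carries no information about the instance. We write $T_L^*(\eta)$ for the least budget with which an $L$-list algorithm meets $\eta$. A target is *regular* if $\min\mathcal H\ge2\kappa/\beta$ and $\eta\ge2\log(4K)$ everywhere.

Define
$$A=\max_{h\in\mathcal H}h\,\eta(h),\qquad \tau(h,h')=h\,\eta(h)\,\varphi(h'/h)\quad(h\le h').$$
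A *chain* is a sequence of levels $h_1<\dots<h_M$ with $M\le K$. Its *link costs* are the numbers $\tau(h_j,h_{j+1})$. The *trimmed sum* of a finite family of numbers is what remains of its sum after the $L-1$ largest members are deleted, and is zero if nothing remains. Let $V_L$ be the largest trimmed sum of the link costs of a chain, and put
$$\Gamma_L=(K-L)A+V_L .$$
We will show that $\Gamma_L$ determines the optimal budget.

### 3.1 Algorithm

The first round finds a candidate for each block size. The second round tests candidates against their successors, and spares the $L-1$ candidates whose tests would cost the most.

> **Algorithm 1: Screen and challenge**
>
> 1. Pull every arm $n=\lceil64\,\Gamma_L/(K-L)\rceil$ times. For $h\in\mathcal H$, call an arm the *$h$-leader* if it wins at least $3/4$ of the blocks of size $h$ against every other arm. If no level has a leader, return any arm.
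> 2. List the levels that have a leader in increasing order, and split the list into maximal runs $R_1,\dots,R_M$ with a common leader. Let $a_j$ be the leader of $R_j$ and let $b_j=\min R_j$. For $j<M$, put $\tau_j=\max_{h\in R_j}\tau(h,b_{j+1})$.
> 3. *Spare* the $\min(L-1,M-1)$ indices $j<M$ with the largest $\tau_j$. *Challenge* every other $j<M$, with sample size $N_j=\max(n,\lceil4\tau_j\rceil)$.
> 4. Challenge $j$ compares $a_j$ with $a_{j+1}$, using blocks of size $b_{j+1}$ and the first $N_j$ fresh samples of each arm. Fresh samples are shared between challenges. The challenge *succeeds* if $a_{j+1}$ wins at least half of the blocks, and *fails* otherwise.
> 5. Let $f$ be the smallest index of a failed challenge, or $f=M$ if there is none. Return $\{a_f\}\cup\{a_j:j\text{ is spared}\}$.

An arm may lead several runs, so the number of runs can exceed $K$. The algorithm does not use $p$, $B_p$ or $\Delta$.

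### 3.2 Performance evaluation

**Theorem 1.** For every target, Algorithm 1 returns at most $L$ arms after at most $140\,K\Gamma_L/(K-L)$ pulls. For all $p\in(1,2]$, $h\in\mathcal H$ and $\nu$ with $H_p(\nu)\le h$,
$$p_e(\nu)\le2K^2\exp\big(-(p-1)\eta(h)\big).$$

**Theorem 2.** For every $p\in(1,2]$ and every regular target,
$$\frac{\Gamma_L}{3\kappa^2}\ \le\ T_L^*(\eta)\ \le\ \frac{280}{p-1}\cdot\frac{K}{K-L}\,\Gamma_L .$$

The proofs are in Appendices B and C. We make three observations.

First, for $L\le K/2$ the two bounds agree up to a factor depending only on $p$. This is uniform over the target, $K$, $L$, $\alpha$, $\xi_1$ and $\xi_2$. For larger $L$, the additional factor $K/(K-L)$ is at most $L+1$.

Second, chains have a direct meaning. In the lower bound, arm 1 looks best on samples of size $h_1$, but it has a catastrophic loss with frequency of order $1/h_2$. Arm 2 then looks best, until a catastrophe with frequency of order $1/h_3$ appears, and so on. The algorithm sees these catastrophes. However, those of arm $j$ could be bad luck in an easier instance where arm $j$ is optimal. Excluding that explanation at confidence $1-e^{-\eta(h_j)}$ takes about $\tau(h_j,h_{j+1})$ pulls. Each additional place on the list saves one such test.

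Third, the lower bound applies to the guarantees of [1]. Fix $K$, take $L=1$, and use one constant level and one level of order $T^q$. The exponent at the constant level is then $O(T^{1-q}\log T)$. The instances in our proof have gaps of order $w$. For such instances and the mean objective, [1] achieves exponent of order $T^{1-q}$ up to hardness of order $T^q$. With a single output, that trade-off can therefore be improved by at most a logarithmic factor.

Theorem 2 concerns guarantees that are uniform over instances of a given hardness. Exponential decay remains impossible when this uniformity is dropped.

**Theorem 3.** Let $K\ge2$, and take any sequence of $(K-1)$-list algorithms indexed by the budget $T$. There is a fixed instance $\nu$, with continuous losses of finite variance, such that
$$\liminf_{T\to\infty}\ -\frac1T\log p_e(\nu)=0 .$$

The proof is in Appendix D. In particular, whatever estimators and phase lengths are used, the first rejection of an oblivious successive rejects algorithm already fails to be exponentially safe.

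### 3.3 The partially informed setting

Suppose now that the algorithm must return one arm, but first receives a message in $\{1,\dots,L\}$ from an oracle that knows $\nu$. The message may be any function of the instance. It may describe moments, gaps, or the location of the best arm. Let $T_L^\circ(\eta)$ be the least budget with which some oracle and algorithm meet $\eta$. With $K$ messages, no samples are needed.

**Theorem 4.** For $L<K$, every $p\in(1,2]$ and every regular target,
$$\frac{\Gamma_L}{3\kappa^2L}\ \le\ T_L^\circ(\eta)\ \le\ \frac{9K}{p-1}\,\Gamma_L .$$
The upper bound needs only $\eta\ge2\log(4K)$.

The proof is in Appendix E. The oracle that achieves the upper bound reports only a range for $H_p(\nu)$. For fixed $K$, no other use of fewer than $K$ messages saves more than a constant factor.

## 4 Examples

We now consider guarantees that hold on all instances and have no threshold on $T$:
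$$p_e(\nu)\le2K^2\exp\big(-\Lambda/H_p(\nu)^s\big)\qquad\text{for every instance }\nu.\tag{2}$$
The case $s=1$ with $\Lambda$ of order $T/K$ is the non-oblivious benchmark, as Theorem 2 with a single level shows.

**Corollary 1.** Fix $p$, $\alpha$ and $L<K$, and let $s=1$. The supremum of the $\Lambda$ for which an $L$-list algorithm with budget $T$ satisfies (2) is
$$\Theta\big((T\log T)^{L/(L+1)}\big).$$
One algorithm attains this order for all $p\in(1,2]$ simultaneously. The same order is optimal for returning a single arm after one of $L$ messages.

Thus a single output gives $(T\log T)^{1/2}$. When $K\ge3$, a second output or one bit of side information gives $(T\log T)^{2/3}$.

To reach $\Lambda$ of order $T/K$, the list must grow with $T$. Its size depends sharply on the power $s$.

**Corollary 2.** Fix $p$, $\alpha$, $s\ge1$ and $0<c\le(p-1)/(560\cdot2^s)$. Let $T\to\infty$ with $\log\log T=o(\log K)$ and $\log\log K=o(\log\log T)$. The smallest list size for which (2) is achievable with $\Lambda=cT/K$ is
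$$(1+o(1))\frac{\log T}{\log K}\quad\text{if }s=1,\qquad\qquad(1+o(1))\frac{\log\log T}{\log s}\quad\text{if }s>1.$$

One admissible choice is $K=\lceil\exp((\log\log T)^2)\rceil$. The non-oblivious CVaR bound in [1, Appendix D] depends on the hardness through the power $s=2$. An oblivious algorithm achieves that dependence with about $\log_2\log T$ arms on its list, and no fewer. Both corollaries are proved in Appendix F.

## 5 Concluding Remarks

The cost of obliviousness is present from the first rejection onwards, and no message too short to name the best arm removes it. For fixed $K$, a list of $L$ arms reduces the loss in the exponent to a factor $T^{1/(L+1)}$, up to logarithms.

Three questions remain. Our bounds differ by $K/(K-L)$ when almost all arms are retained, and by factors depending on $K$ in the partially informed setting. The dependence of the constants on $p$ is not optimized. Finally, $H_p$ uses only the smallest gap, and it would be useful to have a chain formula that accounts for all the gaps.

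## A Mean-CVaR Concentration (Proof of Lemmas 1 and 2)

Let $f_t(x)=\xi_1x+\xi_2(t+[x-t]^+/\beta)$ and $g_t=f_t-f_t(0)$. Since $J(X)=\min_t\mathbb Ef_t(X)$,
$$b\,|\hat J_b-J(X)|\le\sup_t\Big|\sum_{k=1}^b\big(g_t(X_k)-\mathbb Eg_t(X)\big)\Big|.$$
By symmetrization, the $p$th moment of the right side is at most $2^p\,\mathbb E\sup_t|\sum_k\sigma_kg_t(X_k)|^p$, where the $\sigma_k$ are independent uniform signs.

Each $g_t$ is convex, nondecreasing and $w$-Lipschitz, and vanishes at $0$. Hence $g_t(x)=x\,\theta_t(x)$, where $\theta_t$ is nondecreasing with values in $[0,w]$. Condition on the samples, label them in decreasing order, and put $U_m=\sum_{k\le m}\sigma_kX_k$. Summation by parts gives
$$\sup_t\Big|\sum_k\sigma_kg_t(X_k)\Big|\le w\max_m|U_m|.$$
Lévy's inequality states that $\mathbb P(\max_m|U_m|>x)\le2\,\mathbb P(|U_b|>x)$. As $p\le2$,
$$\mathbb E_\sigma\max_m|U_m|^p\le2\Big(\sum_kX_k^2\Big)^{p/2}\le2\sum_k|X_k|^p.$$
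Taking expectations proves Lemma 1.

If $i^*$ fails to win a block, one of the two estimates is in error by at least $\Delta/2$. By Lemma 1 and Markov's inequality, this has probability at most
$$2^{2p+2}\frac{w^pB_p}{\Delta^pb^{p-1}}\le\pi:=\frac1{16}\Big(\frac hb\Big)^{p-1}.$$
There are $m=\lfloor N/b\rfloor\ge N/(2b)$ independent blocks. The probability of failing on at least half of them is at most
$$2^m\pi^{m/2}=(4\pi)^{m/2}\le\exp\Big(-(p-1)\frac m2\log\frac{eb}h\Big).$$
Since $h\varphi(b/h)=b/\log(eb/h)$, Lemma 2 follows. ∎

## B Budget and Error Bounds for Algorithm 1 (Proof of Theorem 1)

We use the following observation here and in Appendix C.

**Lemma 3.** Let $g_1<g_1'\le g_2<g_2'\le\dots\le g_d<g_d'$ be levels, with $1\le d\le K-1$. Then $g_1<\dots<g_d<g_d'$ is a chain whose $k$th link costs at least $\tau(g_k,g_k')$. Consequently, the trimmed sum of the numbers $\tau(g_k,g_k')$ is at most that of this chain, and hence at most $V_L$.

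*Proof.* The cost $\tau$ is increasing in its second argument, and a trimmed sum is nondecreasing in each member. ∎

### B.1 Bounding the number of pulls

Call an index $j<M$ *expensive* if $4\tau_j>n$. Choose $g\in R_j$ attaining $\tau_j$, and associate the pair $(g,b_{j+1})$ with $j$. By Lemma 3, the trimmed sum of any $K-1$ or fewer of the $\tau_j$ is at most $V_L$.

If $K-1$ indices were expensive, we would get $V_L\ge(K-L)n/4\ge16\Gamma_L$, which is false. So fewer than $K-1$ are expensive. The largest $\tau_j$ are spared, so the expensive indices that are challenged satisfy $\sum\tau_j\le V_L$.

Each of these challenges involves two arms and has $N_j\le5\tau_j$. All other challenges have $N_j=n$, and together they need at most $Kn$ fresh samples. Since $\Gamma_L/(K-L)\ge A\ge1$, we have $n\le65\Gamma_L/(K-L)$. The total number of pulls is therefore at most
$$2Kn+10V_L\le140\,K\Gamma_L/(K-L).$$

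### B.2 Bounding the probability of error

Fix $h\in\mathcal H$ with $H_p(\nu)\le h$, and write $\eta=\eta(h)$. As $n\ge64A$, every level $b$ satisfies $b\le n$ and
$$m_b:=\lfloor n/b\rfloor\ge32\,\eta h/b.$$
The levels are powers of two, so
$$\sum_{b\in\mathcal H,\ b\le h}e^{-m_b/32}\le\sum_{k\ge0}e^{-2^k\eta}\le2e^{-\eta}.\tag{3}$$
By Hoeffding's inequality, the fraction of wins among $m$ blocks deviates from its mean by at least $1/8$, in a specified direction, with probability at most $e^{-m/32}$.

Let $\theta_b(a,a')$ be the probability that $a$ wins a block of size $b$ against $a'$. We exclude two events of the first round.

* Arm $i^*$ is not the $h$-leader. Lemma 2 gives $\theta_h(i^*,a)\ge15/16$ for $a\neq i^*$, so this has probability at most $(K-1)e^{-\eta}$.
* For some level $b\le h$ and some pair with $\theta_b(a,a')\le5/8$, arm $a$ wins at least $3/4$ of the blocks against $a'$. By (3), this has probability at most $2K(K-1)e^{-\eta}$.

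Condition on a first round in which neither event occurs. This fixes the runs and the challenges. Let $j$ be the index with $h\in R_j$, so that $a_j=i^*$. If $j$ is spared, there is no error. Otherwise, there is no error provided that all challenges $k<j$ succeed and, if $j<M$, challenge $j$ fails.

A challenge $k<j$ has block size $b_{k+1}\le h$. Its challenger $a_{k+1}$ is the $b_{k+1}$-leader, so $\theta_{b_{k+1}}(a_{k+1},a_k)>5/8$. Distinct challenges have distinct block sizes, and $N_k\ge n$. By (3), the probability that any of these challenges fails is at most $2e^{-\eta}$.

Challenge $j$ has $N_j\ge4\tau(h,b_{j+1})$. By Lemma 2, it succeeds with probability at most $e^{-(p-1)\eta}$.

Adding the four bounds gives
$$p_e(\nu)\le(2K^2-K+2)e^{-(p-1)\eta}\le2K^2e^{-(p-1)\eta}.\qquad∎$$

## C The Optimal Budget (Proof of Theorem 2)

For the upper bound, run Algorithm 1 with the target $2\eta/(p-1)$. This multiplies $\Gamma_L$ by $2/(p-1)$. The error is at most $2K^2e^{-2\eta(h)}\le e^{-\eta(h)}$.

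For the lower bound, fix an $L$-list algorithm with budget $T$ that meets $\eta$.

In each construction below, the loss of arm $i$ is a fixed function of two independent Bernoulli variables $Y$ and $Z$, drawn afresh at each pull. Let $N_i$ now denote the number of pulls of arm $i$, and let $O_i$ count those with $Z=1$. Suppose that two models $\mathbb P$ and $\mathbb P'$ differ only in that the mean of $Z$ on arm $i$ is smaller under $\mathbb P'$, by a factor $s_i\ge1$. A pull of arm $i$ multiplies the likelihood ratio $d\mathbb P/d\mathbb P'$ by $s_i$ if $Z=1$, and by at most $1$ otherwise. Hence, for every event $F$ determined by the run,
$$\mathbb P\Big(F,\ \sum_iO_i\log s_i\le x\Big)\le e^x\,\mathbb P'(F).\tag{4}$$

### C.1 A single level

Fix $h\in\mathcal H$ and put $\varepsilon=\kappa/h\le\beta/2$. Under $\mathbb P$, every arm has loss $Z/\varepsilon$, with $\mathbb EZ=\varepsilon$. Let $\nu^i$ be obtained by halving $\mathbb EZ$ on arm $i$. By (1), its optimal arm is $i$, with $\Delta=w/2$ and $B_p=\varepsilon^{1-p}$. Thus
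$$H_p(\nu^i)\le2^{12/(p-1)}/\varepsilon<h.$$
By (4) and regularity,
$$\mathbb P\big(i\notin S,\ O_i\log2\le\eta(h)/2\big)\le e^{-\eta(h)/2}\le\frac1{4K}.$$
So with probability at least $3/4$, every omitted arm has $O_i>\eta(h)/(2\log2)$. At least $K-L$ arms are omitted, which gives
$$\varepsilon T\ge\mathbb E\sum_iO_i\ge(K-L)\,\eta(h)/2.$$
Maximizing over $h$, we obtain
$$(K-L)A\le2\kappa T.\tag{5}$$

### C.2 A chain with large link costs

Let $h_1<\dots<h_M$, with $M\geq2$, be a chain whose link costs $\tau_j=\tau(h_j,h_{j+1})$ are all at least $\kappa A$. We show that their trimmed sum is at most $16\kappa T$. Write $\eta_j=\eta(h_j)$.

**Growth along the chain.** From $\tau_j\ge\kappa h_j\eta_j$ we get $h_{j+1}/h_j\ge\varphi(h_{j+1}/h_j)\ge\kappa$. Since $\varphi(xy)\ge\varphi(x)\varphi(y)$,
$$\tau(h_j,h_{i+1})\ge\kappa^{\,i-j}\,\tau_j\qquad(j\le i<M).\tag{6}$$
From $\tau_j\ge\kappa h_{j+1}\eta_{j+1}$ we get $\eta_j\ge\kappa\,\eta_{j+1}\log(eh_{j+1}/h_j)$. Iterating, and using $\log(ex)\log(ey)\ge\log(exy)$ for $x,y\ge1$,
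$$\eta_j\ge\kappa^{\,i+1-j}\,\eta_{i+1}\log(eh_{i+1}/h_j)\qquad(j\le i<M).\tag{7}$$

**The instances.** Put $\varepsilon_j=\kappa/h_j$. The loss of arm $i\in\{1,\dots,K\}$ is
$$X(i)=(1-2^{-i})\frac{Y}{\varepsilon_1}+2^{-i}\frac{Z}{\varepsilon_{i+1}},$$
where the second term is absent for $i\ge M$. In all instances, $\mathbb EY=\varepsilon_1$. In instance $\nu^j$, for $1\le j\le M$, each arm $i<M$ has
$$\mathbb EZ=\varepsilon_{i+1}\rho_{ij},\qquad\rho_{ij}=\min(1,h_j/h_{i+1}).$$
Thus $\rho_{ij}=1$ for $i<j$, and $\rho_{ij}\le1/\kappa$ for $i\ge j$.

Every loss is nonzero with probability at most $2\varepsilon_1\le\beta$, so (1) applies. In $\nu^j$:

* arms $i<j$ have mean $1$;
* arm $j$ has mean at most $1-\frac34\,2^{-j}$;
* arms $i>j$ have mean at least $1-\frac12\,2^{-j}$.

So arm $j$ is optimal, and $\Delta\ge w\,2^{-j-2}$.

To bound the moments, let $u_j=2^{-j}\varepsilon_j^{1/p-1}$. This sequence is increasing, because $\kappa^{1-1/p}=2^{19/p}>2$. The first term of $X(i)$ has $L^p$ norm at most $2u_1\le2u_j$. The second has norm
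$$2^{-i}\,\varepsilon_{i+1}^{1/p-1}\,\rho_{ij}^{1/p}.$$
For $i<j$, this equals $2u_{i+1}\le2u_j$. For $i\ge j$, we have $\rho_{ij}=\varepsilon_{i+1}/\varepsilon_j$ and $\rho_{ij}^{1/p}\le\rho_{ij}^{1-1/p}$, so it is at most $u_j$. Therefore $B_p\le(4u_j)^p$, and
$$H_p(\nu^j)\le(2^{10}\,16^p)^{1/(p-1)}/\varepsilon_j\le2^{18/(p-1)}/\varepsilon_j<h_j.$$
It follows that $p_e(\nu^j)\le e^{-\eta_j}$.

**Changing measure.** Let $\mathbb P$ be the law of the run under $\nu^M$, and put
$$D_j=\sum_{i=j}^{M-1}O_i\log(h_{i+1}/h_j).$$
By (4), for every $j\le M$,
$$\mathbb P(j\notin S,\ D_j\le\eta_j/2)\le e^{-\eta_j/2}\le\frac1{4K}.$$
Under $\mathbb P$, a pull of arm $i<M$ has $\mathbb Ee^Z\le e^{2\varepsilon_{i+1}}$. So $\exp(O_i-2\varepsilon_{i+1}N_i)$, viewed as a process over the pulls, is a supermartingale. Hence
$$\mathbb P\big(O_i>2\varepsilon_{i+1}N_i+\log(4K)\big)\le\frac1{4K}.$$
With probability at least $1/2$, none of these $2M-1$ events occurs. Fix such an outcome.

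Since $D_M=0$, arm $M$ belongs to $S$. So $S$ contains at most $L-1$ of the arms $j<M$. For every omitted $j<M$,
$$\frac{\eta_j}2<D_j\le\sum_{i=j}^{M-1}\Big(\frac{2\kappa N_i}{h_{i+1}}+\log(4K)\Big)\log\frac{eh_{i+1}}{h_j}.$$
We have $\log(4K)\le\eta_{i+1}/2$. By (7), the terms containing $\log(4K)$ therefore sum to at most $\eta_j/4$. The other terms sum to $2\kappa\eta_j\sum_iN_i/\tau(h_j,h_{i+1})$. Using (6), we conclude that
$$\tau_j\le8\kappa\sum_{i=j}^{M-1}\kappa^{\,j-i}N_i.$$
Summing over the omitted $j<M$ gives $\sum\tau_j\le16\kappa\sum_iN_i\le16\kappa T$. At most $L-1$ links are missing from this sum, so the trimmed sum is also at most $16\kappa T$.

### C.3 An arbitrary chain

Take a chain attaining $V_L$. Its trimmed sum has at most $K-L$ terms, so those smaller than $\kappa A$ contribute at most $\kappa(K-L)A$. If any links cost at least $\kappa A$, apply Lemma 3 to all such links. The resulting chain is covered by Appendix C.2, so the remaining terms contribute at most $16\kappa T$. By (5),
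$$\Gamma_L\le(1+\kappa)(K-L)A+16\kappa T\le(2\kappa^2+18\kappa)T\le3\kappa^2T.\qquad∎$$

The lower bound also holds under the continuity condition C1 of [1]. Add independent Gaussian noise of sufficiently small variance to every loss. This preserves (4), the optimal arms, and the finitely many strict inequalities $H_p<h$ used above.

## D Rejecting a Single Arm (Proof of Theorem 3)

Let $F_i$ be the Pareto law with tail $(i/x)^3$ on $[i,\infty)$. These laws are rescalings of $F_1$, so $J(F_1)<\dots<J(F_K)$. For $x>i$, consider
$$G=(1-x^{-1/2})F_i+x^{-1/2}F_i(\,\cdot\mid X>x).$$
This law is continuous, has finite variance, and is equivalent to $F_i$. By convexity of relative entropy, $\mathrm{KL}(G,F_i)\le3x^{-1/2}\log(x/i)$, which tends to $0$ as $x\to\infty$. Meanwhile $J(G)\ge(\xi_1+\xi_2)x^{1/2}\to\infty$.

Suppose that the theorem fails. We construct instances
$$\nu^j=(G_1,\dots,G_{j-1},F_j,\dots,F_K),\qquad1\le j\le K,$$
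recursively. Given $\nu^j$, choose $\gamma_j>0$ such that $p_e(\nu^j)\le e^{-\gamma_jT}$ for all large $T$. If $j<K$, choose $G_j$ as above with
$$J(G_j)>J(F_K),\qquad\mathrm{KL}(G_j,F_j)\le\min(\gamma_1,\dots,\gamma_j)/(2K).$$
Arm $j$ is the unique optimal arm of $\nu^j$.

The change of measure inequality [17, Lemma 1] implies that, for instances $\nu,\nu'$ with equivalent arm laws and any event $F$ of the run,
$$T\max_i\mathrm{KL}(\nu_i,\nu_i')\ge\mathbb P_\nu(F)\log\frac1{\mathbb P_{\nu'}(F)}-\log2.$$
For each $T$, some arm $j$ is omitted with probability at least $1/K$ under $\nu^K$. Take $\nu=\nu^K$, $\nu'=\nu^j$ and $F=\{j\notin S\}$. The two instances differ only on arms $i\ge j$. For all large $T$, we get
$$\frac{\gamma_jT}{2K}\ge\frac{\gamma_jT}K-\log2.$$
This is impossible for large $T$, because $\min_j\gamma_j>0$. ∎

## E Bounds for Partially Informed Algorithms (Proof of Theorem 4)

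For the lower bound, run the algorithm once for each of the $L$ messages and list the outputs. This gives an $L$-list algorithm with $L$ times the budget and no larger error. Now apply Theorem 2.

For the upper bound, let $t_1=\max\mathcal H$. Let $t_{k+1}$ be the largest level $h<t_k$ with $\tau(h,t_k)>V_L$, as long as one exists. This sequence has at most $L$ terms, since $L+1$ terms would form a chain with trimmed sum greater than $V_L$.

For a level $h$, let $t(h)$ be the smallest $t_k\ge h$. If $t(h)>h$, then $\tau(h,t(h))\le V_L$ by construction. If $t(h)=h$, then $\tau(h,t(h))\le A$. In both cases, $\tau(h,t(h))\le\Gamma_L$.

The oracle chooses, among the levels $h\ge H_p(\nu)$, one with the largest $\eta(h)$, and it sends $t(h)$. If there is no such level, the target imposes no requirement. The algorithm pulls each arm $\lceil8\Gamma_L/(p-1)\rceil$ times. It returns the arm that wins more than half of the blocks of size $t(h)$ against every other arm, or any arm if none does. By Lemma 2, its error is at most $Ke^{-2\eta(h)}\le e^{-\eta(h)}$. ∎

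## F Evaluating the Examples (Proof of Corollaries 1 and 2)

We first translate between (2) and targets.

**From a target to (2).** For $\lambda\ge1$, run Algorithm 1 with $\eta(h)=\lambda/h^s$ on the powers of two in $[1,\lambda^{1/s}]$. Here $A=\lambda$. We claim that (2) holds for every $p$, with
$$\Lambda=(p-1)2^{-s}\lambda.\tag{8}$$
If $(2H_p)^s\le\lambda$, apply Theorem 1 at the level $h\in[H_p,2H_p)$. Otherwise, the right side of (2) exceeds $1$.

**From (2) to a target.** Let $h_0$ be the least power of two that is at least $2\kappa/\beta$. An algorithm satisfying (2) meets the regular target
$$\eta(h)=\frac\Lambda{2h^s},\qquad h_0\le h\le\Big(\frac\Lambda{4\log(4K)}\Big)^{1/s},\tag{9}$$
whenever this range is nonempty, because $2K^2e^{-2\eta(h)}\le e^{-\eta(h)}$.

For $s=1$, let $x$ be the largest power of two such that $h_0x^L$ is in this range. If $x\ge2$, the chain $h_0,h_0x,\dots,h_0x^L$ gives $V_L\ge\Lambda\varphi(x)/2$. If $x=1$, then $A=\Lambda\varphi(x)/2$. In either case, Theorem 2 gives
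$$\Lambda\,\varphi(x)\le6\kappa^2T,\qquad\text{where }\ x\ge\frac12\Big(\frac\Lambda{4h_0\log(4K)}\Big)^{1/L}.\tag{10}$$

### F.1 Proof of Corollary 1

For large $\Lambda$, (10) gives $\Lambda^{1+1/L}/\log\Lambda=O(T)$. Hence $\Lambda=O((T\log T)^{L/(L+1)})$.

Conversely, take $\eta(h)=\lambda/h$. The ratios $h_{j+1}/h_j$ along a chain have product at most $\lambda$. So every link that survives trimming has ratio at most $\lambda^{1/L}$, and
$$\Gamma_L\le2(K-L)\,\lambda\,\varphi(\lambda^{1/L}).$$
By Theorem 1, the budget $T$ suffices when $\lambda$ is a small multiple of $(T\log T)^{L/(L+1)}$. The multiple depends only on $K$ and $L$. Now use (8).

For side information, the converse follows by running the algorithm on all $L$ messages. For achievability, apply Theorem 4 to $\eta(h)=\lambda/h$ on the powers of two up to $\lambda/(2\log(4K))$. The same bound on $\Gamma_L$ applies. If $H_p\le\lambda/(4\log(4K))$, the error is at most $e^{-\lambda/(2H_p)}$. Otherwise, $2K^2e^{-\lambda/(4H_p)}\ge1$. Thus (2) holds with $\Lambda=\lambda/4$. ∎

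### F.2 Proof of Corollary 2

The assumptions give $K/\log T\to\infty$ and $K=T^{o(1)}$. For achievability, take $\lambda=T/(560K)$. By Theorem 1 and (8), it suffices to have $L\le K/2$ and $V_L\le K\lambda$.

**Case $s=1$.** A chain has at most $\log_2T$ links, so $V_L\le\lambda\,T^{1/L}\log_2T$. It therefore suffices to take
$$L=\Big\lceil\frac{\log T}{\log(K/\log_2T)}\Big\rceil=(1+o(1))\frac{\log T}{\log K}.$$
Conversely, (10) with $\Lambda=cT/K$ gives $\varphi(x)=O(K)$, so $\log(2x)\le(1+o(1))\log K$. It also gives $L\log(2x)\ge(1-o(1))\log T$. These two inequalities give the matching lower bound.

**Case $s>1$.** We have $\tau(h,h')\le\lambda h'/h^s$, so a link costs more than $\lambda$ only if $h'>h^s$. After $k\ge1$ such links, a chain has reached a level of at least $2^{s^{k-1}}$. There are therefore at most $1+\log_s\log_2T$ of them. Taking $L=\lceil\log_s\log_2T\rceil+2$ gives $V_L\le K\lambda$.

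Conversely, use the target (9) with $\Lambda=cT/K$, and fix $s'>s$. Let $h_1$ be the least power of two that is at least $K^{2/(s'-s)}$. Let $h_{j+1}$ be the least power of two that is at least $h_j^{s'}$. Since $\log\log h_1=o(\log\log T)$, the number of these levels in the range (9) is
$$M=(1+o(1))\frac{\log\log T}{\log s'},$$
which is at most $K$ for large $T$. For large $T$, every link of this chain satisfies
$$\tau(h_j,h_{j+1})\ge\frac\Lambda2\cdot\frac{h_j^{s'-s}}{\log(eh_j^{s'-1})}\ge\frac\Lambda2K^{3/2}>3\kappa^2T.$$
If $L<M$, at least one link survives trimming, which contradicts Theorem 2. Hence $L\ge M$. Letting $s'\downarrow s$ completes the proof. ∎
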